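# Decentralized Langevin Dynamics on a Line Samples Symmetric Multimodal Posteriors in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for decentralized Langevin sampling usually rest on convexity or on a log-Sobolev inequality. For a multimodal posterior they give, at best, times exponential in the number $m$ of agents. We study agents on a line, with smooth confining potentials, fixed dimension and large $m$, and prove three results.

1. Suppose that the potentials are i.i.d., uniformly smooth and invariant under a compact orthogonal group, and that the global minimizers of their mean form one nondegenerate orbit. Then the usual dynamics, with step size $\tau/(\tau+t)$ and polynomially large $\tau$, samples the whole posterior in total variation in polynomial time. Other local minima are unrestricted.
2. Symmetry cannot be dropped. For identical potentials with finitely many nondegenerate global minimizers, the same dynamics concentrates at polynomial times on the one with least $\operatorname{tr}\sqrt{\nabla^2u}$, if that one is unique. Its posterior mass may be arbitrarily small.
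3. Gossip weights that decrease with disagreement restore polynomial-time sampling for identical potentials and for well-specified likelihoods, without symmetry or identifiability.

## 1 Introduction

Suppose that $m$ agents hold potentials $u_1,\dots,u_m$ on $\mathbb R^d$ and wish to draw from
$$\pi\propto e^{-U},\qquad U=\sum_{i=1}^m u_i .$$
Kungurtsev [1] analyzed, for strongly convex $U$, a dynamics that combines gossip with local Langevin steps. One motivation given there is that a problem might be distributed on purpose, to reach stationarity sooner.

We examine this possibility for multimodal targets. If $U/m$ approaches a function with several wells, the barriers have height of order $m$, and the centralized Langevin diffusion needs time $e^{cm}$ to cross them [6]. We show that decentralization can make this time polynomial while leaving the modes with their correct weights.

The agents form a line, with agent $i$ linked to agents $i\pm1$. A network with a Hamiltonian path can use that path. Any connected network can emulate a line by relaying over at most three hops [7]. For $x=(x_1,\dots,x_m)\in\mathbb R^{md}$, define the Laplacian $\mathbf L$ and the stacked potential by
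$$Q(x)=x^T\mathbf Lx=\sum_{i<m}|x_{i+1}-x_i|^2,\qquad U_v(x)=\sum_iu_i(x_i).$$
The eigenvalues of $\mathbf L$ are $\beta_k=4\sin^2(\pi k/2m)$ for $0\le k<m$, so the spectral gap satisfies $\bar\beta\ge4/m^2$. The dynamics is
$$dX_t=-\mathbf LX_t\,dt-\alpha(t)\nabla U_v(X_t)\,dt+\sqrt{2\alpha(t)}\,dB_t,\qquad \alpha(t)=\frac{\tau}{\tau+t}.\tag{1}$$
Up to the normalization of the edge weights, the case $\tau=1$ is the equation of [1] at unit temperature.

Fix $K\ge1$ and $\mu>0$. The first assumption is in force throughout.

**Assumption 1.1.** The initial points satisfy $|X_0^{(i)}|\le K$. Each $u_i$ is smooth, with bounded derivatives of every order at least two, and
$$\|\nabla^2u_i\|\le m^K,\qquad |u_i(x)-u_i(0)|\le K(|x|^2+\log m),\qquad \langle\nabla u_i(x),x\rangle\ge\mu|x|^2-K\log m .$$

The logarithms leave room for Gaussian data. Our results on (1) use bounds that are uniform in $m$.

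**Assumption 1.2.** $\|\nabla^2u_i\|\le K$, $|\nabla u_i(0)|\le K$ and $\langle\nabla u_i(x),x\rangle\ge\mu|x|^2-K$.

**Assumption 1.3.** The $u_i$ are i.i.d., and each is invariant under a compact group $\Gamma\subset O(d)$. For some orbit $\mathcal M=\Gamma x_*$,
$$\bar u(x):=\mathbb E[u_1(x)-u_1(x_*)]\ge\mu\operatorname{dist}(x,\mathcal M)^2 .$$
Moreover, $\dim\Gamma\le K$. Whenever $a,b\in\mathcal M$ and $|a-b|\le1/K$, we have $b=ga$ for some $g\in\Gamma$ at distance at most $K|a-b|$ from the identity.

Distances in $\Gamma$ are lengths of paths in the Frobenius norm. The last two conditions hold for any orbit once $K$ is large, because $g\mapsto gx_*$ is a submersion onto the compact manifold $\mathcal M$. For finite $\Gamma$ they say that the modes are more than $1/K$ apart. Typical symmetries are sign changes, relabelings of mixture components or hidden units, and rotations of latent factors. Nothing is assumed about the other local minima of $\bar u$.

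A *coupling* is a smooth function $\rho(z)=\varphi(|z|^2)$ with $\varphi(0)=0$ and $\varphi'\ge0$, whose derivatives of order at least two are bounded. It determines an energy, a Gibbs measure and a diffusion:
$$H(x)=U_v(x)+\sum_{i<m}\rho(x_{i+1}-x_i),\qquad \Pi\propto e^{-H},\qquad dX_s=-\nabla H(X_s)\,ds+\sqrt2\,dB_s.\tag{2}$$
Write $\mathcal L=\Delta-\nabla H\cdot\nabla$ and $\mathcal E(f)=\Pi(|\nabla f|^2)$. A subscript $\lambda$ refers to $\rho(z)=\lambda|z|^2/2$. In the time $s=\int_0^t\alpha$, equation (1) becomes (2) with the slowly increasing parameter
$$\lambda=1/\alpha(t)=e^{s/\tau}.$$

Let $\bar x=m^{-1}\sum_ix_i$ and $\check x=x-\mathbf 1\otimes\bar x$. Averaging (1) over the agents gives
$$d\bar X_t=-\frac{\alpha}{m}\nabla U(\bar X_t)\,dt-\alpha\, b_t\,dt+\sqrt{2\alpha/m}\,d\bar B_t ,\tag{3}$$
where $\bar B$ is a standard Brownian motion. Under Assumption 1.2, $|b_t|\le K\|\check X_t\|/\sqrt m$.

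Throughout, $0<\epsilon\le1/2$ and $\Lambda=\log(m/\epsilon)$. Unless stated otherwise, the constants $C,c>0$ depend only on $K$ and $\mu$. We take $m$ so large that each of the finitely many constants below that also depend on $d$ or $\Gamma$ is at most $\log m$. Statements about the dynamics are conditional on the potentials.

The three results of the abstract are Theorems 3.6, 4.1 and 4.2. They rest on the fact that one mode can replace another along a line by moving an interface from end to end, with only the agents near the interface paying for it. As $\alpha$ decreases, interfaces become too costly and disappear. Symmetry ensures that the weights they leave behind are correct.

### 1.1 Previous Work

Decentralized sampling from strongly log-concave targets is treated in [1, 2, 3]. Parayil et al. [4] allow nonconvex potentials. Their rate is governed by the log-Sobolev constant of $\pi$, which is exponentially small when there is a barrier of order $m$. Swenson et al. [5] prove asymptotic convergence to global minima by lowering the temperature. We know of no earlier polynomial bound for (1) on posteriors with several separated modes of comparable mass.

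For binary coordination dynamics, sparse interaction is known to speed up escape from a bad equilibrium [8, 9]. Chains of diffusions at fixed coupling are studied in [12, 13]. Our splicing argument adapts the canonical paths of Jerrum and Sinclair [11], in the cutwidth form of [10]. We add an interpolation window and a motion of the tail of the line through $\Gamma$, which together give a bound uniform in the coupling strength. Annealing under weak Poincaré inequalities is developed in [18], and time averages of Fisher information are used for sampling in [19].

For identical potentials, $\Pi_\lambda$ is a discretized path integral for $-\Delta/(2\lambda)+u$. Thus (1) is a form of simulated quantum annealing; see [14] for a speedup by that method and [15] for obstructions. The quantity $\operatorname{tr}\sqrt{\nabla^2u}$ is the semiclassical zero-point energy up to a factor [16], and quantum annealing is known to sample degenerate ground states unevenly [17]. The coupling in Theorem 4.2 is a smooth version of a change-point prior [20].

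Centralized tempering also has polynomial guarantees for some multimodal targets [21]. We do not claim to improve on those running times. Our subject is what gossip and local Langevin steps achieve by themselves.

## 2 Consensus

We begin with moment bounds and the rate of agreement.

**Lemma 2.1.** Let $V(x)=\sum_ie^{\mu|x_i|^2/4}$. There is $C_0$, independent of the coupling, such that $\mathcal LV\le m^{C_0}-V$ and $\Pi(V)\le m^{C_0}$, and such that $\mathbb EV(X)\le m^{C_0}$ at all times along (1) and (2). If $\tau\ge m^2$, then
$$\mathbb E\|\check X_t\|^2\le m^C\alpha(t)\ \text{ along (1)},\qquad \Pi_\lambda(\|\check x\|^2)\le m^C/\lambda.\tag{4}$$

**Proof.** The function $\phi(y)=e^{\mu|y|^2/4}$ is convex, and $\nabla\rho(z)$ is a nonnegative multiple of $z$. Each edge therefore contributes a nonpositive term to $\mathcal LV$. Site $i$ contributes at most
$$\phi(x_i)\Big(\frac\mu2(K\log m+d)-\frac{\mu^2}4|x_i|^2\Big)\le m^C-\phi(x_i).$$
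This proves the drift inequality, and the bounds on $V$ follow from it. Itô's formula then gives
$$\frac d{dt}\mathbb E\|\check X_t\|^2\le-2\bar\beta\,\mathbb E\|\check X_t\|^2+m^C\alpha .$$
Since $\dot\alpha\ge-\alpha/\tau\ge-\bar\beta\alpha$, comparison with a multiple of $\alpha$ proves the first part of (4). The same inequality in stationarity, with $\alpha=1/\lambda$, proves the second. ∎

The bound (4) is useful only for very large $\lambda$. At intermediate values we need to know where the agents are and over what distance they agree. We treat two cases together.

- **(S)** Assumptions 1.2 and 1.3 hold.
- **(I)** Assumption 1.2 holds, and every $u_i$ equals a fixed function $u$. The set $\mathcal M$ of global minimizers of $u$ is finite, and $\nabla^2u\succ0$ on $\mathcal M$. In this case constants may depend on $u$ and $d$.

In both cases we subtract constants so that every $u_i$ vanishes on $\mathcal M$, and we put $D(a)=\operatorname{dist}(a,\mathcal M)$. Dissipativity gives $\mathcal M\subset B(0,\sqrt{K/\mu})$ and $u_i(a)\ge c|a|^2-C$. The set $\mathcal M$ is covered by $e^{C\Lambda}$ balls of radius $m^{-1/2}$ centered on $\mathcal M$.

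**Lemma 2.2.** In case (I), and with probability at least $1-1/m$ in case (S), every interval $I$ of agents and every $a\in\mathbb R^d$ satisfy
$$\Big|\sum_{i\in I}\nabla u_i(a)\Big|\le C\big(\sqrt{|I|\log m}+|I|D(a)\big),\qquad \sum_{i\in I}u_i(a)\ge c|I|D(a)^2-C\log m.\tag{5}$$

**Proof.** In case (I) we have $|\nabla u|\le KD$ and $u\ge cD^2$. In case (S), bounds of this form hold for each $u_i$ outside a ball $B(0,C)$ containing $\mathcal M$.

Consider the supremum over that ball of $|\sum_{i\in I}(\nabla u_i-\nabla\bar u)|$. The summands are bounded and Lipschitz, so Dudley's entropy bound shows that its mean is at most $C(d)\sqrt{|I|}$. By the bounded differences inequality, it exceeds $C\sqrt{|I|\log m}$ with probability at most $m^{-3}$. Take a union bound over $I$.

The first claim now follows from $|\nabla\bar u|\le KD$. Integrating from the nearest point of $\mathcal M$ gives
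$$\sum_{i\in I}u_i(a)\ge\mu|I|D(a)^2-C\sqrt{|I|\log m}\,D(a),$$
which implies the second. ∎

From now on we work on the event (5). For a small constant $c_0$, fixed in the next proof, and for $\lambda\ge\lambda_0:=c_0^{-2}$, set
$$\ell=\lfloor c_0\sqrt\lambda\rfloor,\qquad n=\min(\ell,m-1).$$
Let $\mathcal G_\xi$ be the set of configurations satisfying
$$nD(x_i)^2\le\xi\ \text{ for all }i,\qquad \lambda|x_i-x_k|^2\le\xi|i-k|\ \text{ whenever }|i-k|\le n.\tag{6}$$

**Theorem 2.3.** In cases (S) and (I), for all $\lambda\ge\lambda_0$ and $\xi>0$,
$$\Pi_\lambda(\mathcal G_\xi^c)\le e^{C\Lambda-c\xi}.$$
In particular, $\|\lambda Q\|_{L^2(\Pi_\lambda)}\le Cm\Lambda$.

**Proof.** Divide the edges into consecutive blocks, each with between $n$ and $2n$ edges. Call a block *bad* if one of the inequalities in (6) fails for a site or a pair of sites in it, at any distance. Two sites at distance at most $n$ lie in the same block or in adjacent blocks. After changing $\xi$ by a factor of two, it therefore suffices to bound the probability that a given block is bad.

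*Step 1: one block.* Let the block have endpoints $j<k$. Under $\mathbb E_a$, let $(x_i)$ be the random walk with $x_j=a$ and $N(0,I_d/\lambda)$ increments. Put
$$\Phi=\exp\Big(-\sum_{j<i\le k}u_i(x_i)\Big),\qquad \omega=\max_{j\le i\le k}|x_i-a|.$$
Taylor's formula and summation by parts give
$$\Big|\log\Phi+\sum_{j<i\le k}u_i(a)+G\Big|\le Kn\omega^2,\qquad G=\sum_{j<l\le k}S_l\cdot(x_l-x_{l-1}),\tag{7}$$
where $S_l=\sum_{l\le i\le k}\nabla u_i(a)$.

By (5), the centered Gaussian variable $G$ has variance at most $Cc_0^2(\Lambda+nD(a)^2)$. For small $c_0$, Doob's inequality gives $\mathbb E_ae^{4Kn\omega^2}\le4\cdot2^{d/2}$. Fixing $c_0$ small enough, we obtain from (5) and Cauchy–Schwarz that
$$\mathbb E_a\Phi^2\le e^{C\Lambda-cnD(a)^2},\qquad \mathbb E_a[\Phi\,\mathbf 1_{\rm bad}]\le e^{C\Lambda-c\xi-cnD(a)^2}.\tag{8}$$
The second bound is immediate from the first if $nD(a)^2\ge\xi/4$. Otherwise, a bad block contains a pair with $\lambda|x_i-x_l|^2>\xi|i-l|/8$. This has probability at most $e^{C\Lambda-c\xi}$, and Cauchy–Schwarz applies again.

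Integrating the first bound in (5) shows that $\sum_{j<i\le k}u_i(a)\le C(\Lambda+nD(a)^2)$. Hence (7) and Jensen's inequality give
$$\mathbb E_a\Phi\ge e^{-C(\Lambda+nD(a)^2)}.\tag{9}$$
This also holds for shorter stretches of the line.

Let $\mathcal K(a,b)$ be the density of $x_k$ at $b$, multiplied by $\mathbb E_a[\Phi\mid x_k=b]$. Given $x_k=b$, the mean of $G$ is at most $\max_l|S_l|\,|b-a|$, and the mean of $n\omega^2$ is at most $2n|b-a|^2+\Lambda$. If $n=\ell$, then $\lambda/(k-j)$ is comparable to $n$, and Jensen's inequality gives
$$\mathcal K(a,b)\ge n^{d/2}e^{-C(\Lambda+nD(a)^2+n|a-b|^2)}.\tag{10}$$

*Step 2: the rest of the line.* Let $F_k^+(b)$ be the expectation of $\exp(-\sum_{i>k}u_i(x_i))$ for the walk started at $x_k=b$. Define $F_j^-$ in the same way for the walk run to the left. The marginal density of $x_j$ under $\Pi_\lambda$ is $F_j^-e^{-u_j}F_j^+/Z$, with $Z$ independent of $j$.

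The covering of $\mathcal M$ gives $\int e^{-cnD^2}\le n^{-d/2}e^{C\Lambda}$. So (8) implies
$$\Pi_\lambda({\rm bad})\le Z^{-1}n^{-d/2}e^{C\Lambda-c\xi}\,\sup F_j^-\,\sup F_k^+ .$$
It remains to prove
$$Z\ge n^{-d/2}e^{-C\Lambda}\sup F_j^-\,\sup F_k^+.\tag{11}$$
If $n<\ell$, there is only one block and both suprema equal one. Then (11) follows by integrating (9) over a ball of radius $n^{-1/2}$ centered on $\mathcal M$. Assume from now on that $n=\ell$.

*Step 3: case (S).* At each block endpoint $k$, put
$$N_k=\sup F_k^+,\qquad M_k=\inf\{F_k^+(b):nD(b)^2\le1\}.$$
We show by induction from the right that $M_k\ge e^{-C_2\Lambda}N_k$. At the right end, $M_m=N_m=1$.

For a block $(j,k)$, (10) gives $M_j\ge e^{-C_1\Lambda}M_k$. If $N_j<e^{-C_1\Lambda}N_k$, then $M_j/N_j\ge M_k/N_k$, and the induction continues.

Suppose instead that $N_j\ge e^{-C_1\Lambda}N_k$. Let $T=\{nD^2\le C\Lambda\}$, with $C$ so large that, by (8), paths with $x_k\notin T$ contribute at most $N_j/2$ to $F_j^+$. The density of $x_k$ is at most $e^{\Lambda}n^{d/2}$. Cauchy–Schwarz and (8) therefore give
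$$\frac{N_j}2\le e^{C\Lambda}\Big(n^{d/2}N_k\int_TF_k^+\Big)^{1/2},\qquad\text{and hence}\qquad \int_TF_k^+\ge n^{-d/2}e^{-C\Lambda}N_j.$$
The set $T$ is covered by $e^{C\Lambda}$ balls of radius $C\sqrt{\Lambda/n}$ centered on $\mathcal M$. Since $F_k^+$ is $\Gamma$-invariant and $\mathcal M$ is one orbit, all balls of this radius centered on $\mathcal M$ carry the same integral of $F_k^+$. Each thus carries at least $n^{-d/2}e^{-C\Lambda}N_j$.

By (10), $M_j\ge e^{-C_2\Lambda}N_j$. This argument did not use the induction hypothesis, so one constant $C_2$ serves for all blocks.

The same bound holds for $F^-$. Finally, restrict
$$Z=\iint F_j^-(a)e^{-u_j(a)}\mathcal K(a,b)F_k^+(b)\,da\,db$$
to $a,b\in B(x_*,n^{-1/2})$ and apply (10). This proves (11).

*Step 4: case (I).* Let $p_\lambda$ be the $N(0,I_d/\lambda)$ density. The operator $\mathcal Pf=p_\lambda*(e^{-u}f)$ is self-adjoint and positive semidefinite on $L^2(e^{-u})$. Thus the numbers $\zeta_q=\langle1,\mathcal P^q1\rangle/\langle1,1\rangle$ are the moments of a probability measure on $[0,\infty)$, and $\zeta_{q+q'}\ge\zeta_q\zeta_{q'}$.

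By (9), $\zeta_q\ge e^{-C\Lambda}$ for $q\le2n$. Since $\lambda\le Cm^2$ here, for $q\ge1$ we have
$$\sup\mathcal P^q1\le C\lambda^{d/2}\zeta_{q-1}\le e^{C\Lambda}\zeta_q .$$
Now $F_j^-=\mathcal P^{j-1}1$ and $F_k^+=\mathcal P^{m-k}1$, while $Z\ge c\,\zeta_{j-1}\zeta_{k-j}\zeta_{m-k}$. This proves (11).

The bound on $\lambda Q$ follows by integrating the tail bound for each edge. ∎

## 3 Convergence

We connect two configurations $x,y$ by replacing one with the other from left to right. For an integer $\ell\ge1$, let $\chi(k)=(1-k/\ell)_+$. Define $z^0(x,y)=x$ and, for $1\le j\le m$,
$$z^j_i(x,y)=\begin{cases}y_i,&i\le j,\\ x_i+\chi(i-j)(y_j-x_j),&i>j.\end{cases}$$
Then $z^m=y$. For $\theta\in[0,1]$, put $z^{j,\theta}=(1-\theta)z^{j-1}+\theta z^j$. Let $H_j^+$ be the sum of the terms of $H$ that involve a site $i\ge j$.

**Lemma 3.1.** Let $\mathcal A$ be a set of pairs $(x,y)$, closed under exchanging $x$ and $y$. Suppose that $H_j^+(z^{j,\theta}(x,y))\le H_j^+(x)+A$ on $\mathcal A$ for all $\theta$. Then, for all $\theta$ and all $F\ge0$,
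$$\iint_{\mathcal A}F(z^{j,\theta}(x,y))\,\Pi(dx)\Pi(dy)\le2^de^{2A}\,\Pi(F).$$

**Proof.** Let $\theta'\in\{0,1\}$ be nearest to $\theta$, and put $z=z^{j,\theta}(x,y)$ and $z'=z^{j,\theta'}(y,x)$. The sites before $j$ are simply exchanged, so
$$H(z)+H(z')\le H(x)+H(y)+2A .$$
The linear map $(x,y)\mapsto(z,z')$ is block triangular in the order of the sites. Its diagonal blocks are exchanges before $j$ and identities after $j$. The block at $j$ has determinant of absolute value $|1-\theta-\theta'|^d\ge2^{-d}$. Change variables and integrate out $z'$. ∎

To handle the initial condition we need a standard estimate. It combines the entropy dissipation identity with the log-Harnack inequality.

**Lemma 3.2** ([22, Chapter 5], [23]). Suppose that $\nabla^2H\succeq-\kappa I$ with $\kappa\ge1$. Let $\nu_s$ be the law of (2) at time $s$, and let $f_s=(d\nu_s/d\Pi)^{1/2}$. Then
$$4\int_1^\infty\mathcal E(f_s)\,ds\le{\rm KL}(\nu_1\,\|\,\Pi)\le\kappa\,W_2^2(\nu_0,\Pi).$$

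**Theorem 3.3.** Suppose that $\rho(z)\le K'(|z|^2+\Lambda)$, $\|\nabla^2\rho\|\le e^{K'\Lambda}$ and $\nu_0(V)\le m^{C_0}$. Then ${\rm TV}(\nu_s,\Pi)\le e^{-2\Lambda}$ for all $s\ge e^{C\Lambda}$, where $C$ may also depend on $K'$.

**Proof.** By Lemma 2.1, a box $\mathcal B=\{\max_i|x_i|^2\le C\Lambda\}$ has probability at least $1-e^{-6\Lambda}$ under $\Pi$ and under every $\nu_s$.

Use the paths above with $\ell=1$. For $x,y\in\mathcal B$, passing from $x$ to $z^{j,\theta}$ changes at most three terms of $H_j^+$, each by at most $C\Lambda$. The path from $x$ to $y$ has $m$ segments, each of squared length at most $C\Lambda$. Cauchy–Schwarz and Lemma 3.1 give
$$\iint_{\mathcal B\times\mathcal B}(f(x)-f(y))^2\,\Pi(dx)\Pi(dy)\le e^{C\Lambda}\mathcal E(f).$$

By Lemma 3.2, there is a time $s\le e^{C\Lambda}$ at which the right side, evaluated at $f_s$, is at most $2e^{-6\Lambda}$. The left side equals $2\nu_s(\mathcal B)\Pi(\mathcal B)-2\Pi(f_s\mathbf 1_{\mathcal B})^2$. Therefore
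$${\rm TV}(\nu_s,\Pi)^2\le1-\Pi(f_s)^2\le3e^{-6\Lambda}.$$
Total variation distance to $\Pi$ does not increase with time. ∎

For quadratic coupling, this theorem covers only bounded $\lambda$. When $\lambda$ is large, transitions between modes are indeed slow. The next lemma shows that invariant functions do not detect this slowdown.

**Lemma 3.4.** In case (S), let $\lambda\ge\lambda_0$ and $1\le\xi\le C\Lambda$. Every smooth $f$ with $|f|\le1$ that is invariant under the diagonal action of $\Gamma$ satisfies
$${\rm Var}_{\Pi_\lambda}(f)\le e^{C\Lambda}\mathcal E_\lambda(f)+4\Pi_\lambda(\mathcal G_\xi^c).$$
The same holds in case (I) with trivial $\Gamma$, if $\mathcal M$ is replaced by one of its points $x_*$ in the definition of $\mathcal G_\xi$.

**Proof.** Use $\ell=\lfloor c_0\sqrt\lambda\rfloor$ and put $r=\sqrt{\xi/n}$. On $\mathcal G_\xi$ we have $D(x_i)\le r$, and $|x_i-x_k|\le r$ whenever $|i-k|\le n$. For a large constant $C_3$, let
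$$\mathcal A_j=\{(x,y)\in\mathcal G_\xi\times\mathcal G_\xi:\ |x_j-y_j|\le C_3r\}.$$

*Step 1: Lemma 3.1 applies to $\mathcal A_j$ with $A=C\Lambda$.* Write $e_i=y_i-x_i$ and $e_0=0$. Then $|e_{j-1}|,|e_j|\le Cr$. For $i\ge j$,
$$w_i:=z_i^{j,\theta}-x_i=(1-\theta)\chi(i-j+1)e_{j-1}+\theta\chi(i-j)e_j ,$$
and $w_i=0$ unless $i-j\le n$.

Let $a\in\mathcal M$ be nearest to $x_j$. The weights $\chi$ are monotone, so summation by parts and (5) give
$$\sum_{i\ge j}\big(u_i(x_i+w_i)-u_i(x_i)\big)\le\sum_{i\ge j}\nabla u_i(a)\cdot w_i+Cnr^2\le Cr\sqrt{n\Lambda}+Cnr^2\le C\Lambda .$$

The coupling terms are convex in $\theta$, so it suffices to consider $\theta=0$ and $\theta=1$. At $\theta=1$, the edge $(j-1,j)$, if present, has energy at most $\xi/2$. Each increment between $j$ and $j'=\min(j+\ell,m)$ changes by $-e_j/\ell$. The resulting change of energy is
$$-\frac\lambda\ell\,e_j\cdot(x_{j'}-x_j)+\frac{\lambda(j'-j)}{2\ell^2}|e_j|^2\le C\frac\lambda\ell\, r\sqrt{\frac{\xi n}\lambda}+C\frac\lambda{\ell^2}nr^2\le C\Lambda .$$
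At $\theta=0$ the same calculation applies with $j-1$ in place of $j$, and nothing changes if $j=1$.

*Step 2: alignment.* Let $x,y\in\mathcal G_\xi$. If $(6+|x_*|)r>1/K$, then $\operatorname{diam}\mathcal M\le Cr$, and $(x,y)\in\mathcal A_j$ for every $j$. In this case take $\mathcal N=\{I_d\}$ and $g_1=\dots=g_m=I_d$.

Otherwise, fix an $r$-net $\mathcal N$ of $\Gamma$. It has at most $e^{C\Lambda}$ elements, since $r\ge m^{-1/2}$. Let $a_j,b_j\in\mathcal M$ be nearest to $x_j,y_j$. We choose $g_j\in\mathcal N$ successively so that
$$|g_ja_j-b_j|\le|x_*|r,\qquad \operatorname{dist}(g_j,g_{j+1})\le Cr .$$
Transitivity provides $g_1$. Given $g_j$, we have $|g_ja_{j+1}-b_{j+1}|\le(6+|x_*|)r$. Assumption 1.3 provides $g$ within distance $Cr$ of the identity with $gg_ja_{j+1}=b_{j+1}$. Take $g_{j+1}$ within distance $r$ of $gg_j$.

For each pair of net points at distance at most $Cr$, fix a shortest path $\gamma:[0,1]\to\Gamma$ between them, of constant speed. Along the path from $g_j$ to $g_{j+1}$ we have $(\gamma(\theta)x,y)\in\mathcal A_j$, provided $C_3$ is large. Likewise $(g_mx,y)\in\mathcal A_m$.

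*Step 3: the full path.* Start at $g_1x$, where $f(g_1x)=f(x)$. For $j=1,\dots,m$, first follow $\theta\mapsto z^{j,\theta}(g_jx,y)$. Then, if $j<m$, follow $\theta\mapsto z^j(\gamma(\theta)x,y)$, where $\gamma$ runs from $g_j$ to $g_{j+1}$. This path ends at $y$. It has fewer than $2m$ pieces, each with speed at most $e^{C\Lambda}$.

Bound $(f(x)-f(y))^2$ by Cauchy–Schwarz along the path. Remove the dependence of $g_j,g_{j+1}$ on $(x,y)$ by summing over their at most $|\mathcal N|^2$ values, keeping the restriction to $\mathcal A_j$. For fixed net points and fixed $\theta$, the map $x\mapsto\gamma(\theta)x$ preserves $\Pi_\lambda$. Each resulting integral is therefore bounded by Lemma 3.1 with $F=|\nabla f|^2$. Hence
$$\iint_{\mathcal G_\xi\times\mathcal G_\xi}(f(x)-f(y))^2\,\Pi_\lambda(dx)\Pi_\lambda(dy)\le e^{C\Lambda}\mathcal E_\lambda(f).$$
The remaining pairs contribute at most $4\Pi_\lambda(\mathcal G_\xi^c)$ to the variance. ∎

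Such an inequality allows (1) to follow the moving measure $\Pi_\lambda$.

**Lemma 3.5.** Consider case (S), or case (I) with trivial $\Gamma$, and let $2\lambda_0\le\lambda_1\le e^{\Lambda^2}$. Suppose that, for all $\lambda\in[\lambda_0,\lambda_1]$ and all smooth invariant $f$ with $|f|\le1$,
$${\rm Var}_{\Pi_\lambda}(f)\le e^{C\Lambda}\mathcal E_\lambda(f)+e^{-10\Lambda}.\tag{12}$$
Then there is $C'$ such that, if $\tau\ge e^{C'\Lambda}$, the law of (1) at the time when $\lambda=\lambda_1$ is within $3e^{-2\Lambda}$ of $\Pi_{\lambda_1}$ in total variation.

**Proof.** Let $T=e^{C\Lambda}$ be the time given by Theorem 3.3 for the coupling $\lambda_0$. Starting when $\lambda=\lambda_0$, let the time $s$ advance by $T$. The coupling reaches $\lambda'=\lambda_0e^{T/\tau}\le2\lambda_0$.

By Girsanov's theorem and Lemma 2.1, freezing the coupling at $\lambda_0$ during this interval costs at most $m^CT^3/\tau^2$ in relative entropy. Also ${\rm TV}(\Pi_{\lambda_0},\Pi_{\lambda'})\le m^CT/\tau$. For large $C'$, the law at coupling $\lambda'$ is thus within $2e^{-2\Lambda}$ of $\Pi_{\lambda'}$. At this cost we may restart the process from $\Pi_{\lambda'}$.

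Both laws to be compared are now invariant. It suffices to test them against invariant $\psi\in C_c^\infty$ with $|\psi|\le1$. Use $\sigma=\log\lambda$ as time, and let $f_\sigma(x)$ be the expected final value of $\psi$, given the state $x$ at time $\sigma$.

The function $f_\sigma$ is invariant and bounded by one. It has bounded spatial derivatives and solves $\partial_\sigma f=-\tau\mathcal L_\lambda f$. Since $\Pi_\lambda$ has Gaussian tails, we may differentiate under the integral:
$$\frac d{d\sigma}\Pi_\lambda(f)=-\tfrac12{\rm Cov}(f,\lambda Q),\qquad \frac d{d\sigma}\Pi_\lambda(f^2)=2\tau\mathcal E_\lambda(f)-\tfrac12{\rm Cov}(f^2,\lambda Q).$$

The range of $\sigma$ has length at most $\Lambda^2$, and $\|\lambda Q\|_{L^2}\le Cm\Lambda$ by Theorem 2.3. The second identity therefore gives $\int\mathcal E_\lambda(f)\,d\sigma\le Cm\Lambda^3/\tau$. By the first identity, (12) and Cauchy–Schwarz, the total change of $\Pi_\lambda(f)$ is at most
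$$Cm\Lambda^2\Big(\frac{e^{C\Lambda}m\Lambda^3}\tau+\Lambda^2e^{-10\Lambda}\Big)^{1/2}\le e^{-2\Lambda}.$$
This change is exactly the difference between the two expectations of $\psi$. ∎

We can now prove the main result.

**Theorem 3.6.** Suppose that Assumptions 1.1–1.3 hold. There are $p=p(K,\mu)$ and $m_0=m_0(K,\mu,d,\Gamma)$ such that, for $m\ge m_0$, the following holds with probability at least $1-1/m$ over the potentials. For every $\epsilon\in(0,1/2]$, the dynamics (1) on the line with $\tau=(m/\epsilon)^p$ satisfies
$${\rm TV}\big({\rm Law}(\bar X_t),\pi\big)\le\epsilon,\qquad \mathbb E\max_i|X_t^{(i)}-\bar X_t|^2\le(\epsilon/m)^2\qquad\text{for all }t\ge\tau^3 .$$

**Proof.** For large $p$, the second assertion follows from (4).

Theorem 2.3 and Lemma 3.4, with $\xi$ a large multiple of $\Lambda$, give (12) for all $\lambda\ge\lambda_0$. At $t_1=\tau^3$ the coupling is $\lambda_1=1+\tau^2$, which is at most $e^{\Lambda^2}$ for large $m$. By Lemma 3.5, $X_{t_1}$ has law within $3e^{-2\Lambda}$ of $\Pi_{\lambda_1}$.

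In the coordinates $(\bar x,\check x)$, let $\Pi'$ be the product of $\pi$ and the Gaussian measure proportional to $e^{-\lambda_1Q(\check x)/2}$. Then $\Pi_{\lambda_1}\propto e^{-\Psi}\Pi'$, where
$$\Psi(x)=U_v(x)-U(\bar x),\qquad|\Psi(x)|\le C(\sqrt m+\|x\|)\|\check x\| .$$
Under both measures, $\mathbb E\|x\|^2\le m^C$ and $\mathbb E\|\check x\|^2\le m^C/\lambda_1$. The sum of the two relative entropies between them equals $\Pi'(\Psi)-\Pi_{\lambda_1}(\Psi)$, which is thus at most $m^C/\tau$. Pinsker's inequality gives
$${\rm TV}({\rm Law}(\bar X_{t_1}),\pi)\le3e^{-2\Lambda}+m^C\tau^{-1/2}.$$

After time $t_1$, compare (3) with the same equation without $b_t$, which preserves $\pi$. By Girsanov's theorem and (4), the relative entropy of the two path laws is at most
$$\frac m4\int_{t_1}^\infty\alpha\,\mathbb E|b_t|^2\,dt\le m^C\int_{t_1}^\infty\alpha^2\,dt\le\frac{m^C}\tau .$$
Another application of Pinsker's inequality completes the proof. ∎

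The result also gives a polynomial number of gossip rounds. With $a_k=\int_{kh}^{(k+1)h}\alpha$ and independent standard Gaussian vectors $Z_k$, consider the Euler–Maruyama scheme
$$X_{k+1}=(I-h\mathbf L)X_k-a_k\nabla U_v(X_k)+\sqrt{2a_k}\,Z_{k+1}.$$
It is (1) with the spatial argument of the drift frozen on each step. Up to time $\tau^3+1$, Girsanov's theorem and Lemma 2.1 bound the relative entropy between the two by $m^C\tau^5h$. With $h=\tau^{-6}$, the network average after $\lceil\tau^9\rceil$ iterations is therefore within $2\epsilon$ of $\pi$.

## 4 Modes Without Symmetry

In case (I), Laplace's method shows that $\pi$ gives a mode $a$ limiting weight proportional to $(\det\nabla^2u(a))^{-1/2}$. The slowly tightened dynamics follows a different rule.

**Theorem 4.1.** In case (I), suppose that $x_*$ is the unique minimizer of $\operatorname{tr}\sqrt{\nabla^2u(a)}$ over $a\in\mathcal M$. There is $p_0$ such that, for any fixed $q>p\ge p_0$, the dynamics (1) on the line with $\tau=m^p$ satisfies
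$$\max_i|X^{(i)}_{m^q}-x_*|\longrightarrow0\quad\text{in probability as }m\to\infty .$$

For example, take two modes with Hessians ${\rm diag}(1,1)$ and ${\rm diag}(9,\delta^2)$. The dynamics selects the first, whose limiting posterior mass is only $3\delta/(1+3\delta)$.

**Proof.** Take $\Lambda=\log(2m)$ and $\lambda_1=\Lambda^4$. Choose $\xi=C\Lambda$ so that $\Pi_\lambda(\mathcal G_\xi^c)\le e^{-12\Lambda}$.

*Step 1: selection.* We claim that, for $\lambda_0\le\lambda\le\lambda_1$, the configurations in $\mathcal G_\xi$ satisfy $n\max_i|x_i-x_*|^2\le C\Lambda$, apart from a set of measure at most $e^{-12\Lambda}$. If $\sqrt\lambda\le C_4\Lambda$, this follows from the boundedness of $\mathcal M$.

Suppose that $\sqrt\lambda>C_4\Lambda$, and write $A_a=\nabla^2u(a)$. Choose $\delta>0$ such that
$$\operatorname{tr}\sqrt{(1-\delta)A_a}>\operatorname{tr}\sqrt{(1+\delta)A_{x_*}}\qquad\text{for all }a\in\mathcal M\setminus\{x_*\}.$$
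Choose $r_0$ so that the modes are more than $3r_0$ apart, and so that on each $B(a,r_0)$ the function $u$ lies within factors $1\pm\delta$ of its quadratic approximation. For large $C_4$, we have $\sqrt{\xi/n}\le r_0$. Every configuration in $\mathcal G_\xi$ then has all its agents in a single ball $B(a,r_0)$.

Define
$$J(A)=\int\exp\Big(-\frac\lambda2Q(x)-\frac12\sum_ix_i^TAx_i\Big)dx .$$
For fixed $b>0$, comparison of a monotone sum with its integral gives
$$\sum_{k<m}\log(\beta_k+b/\lambda)=m\operatorname{arccosh}\Big(1+\frac b{2\lambda}\Big)+O(\log\lambda).$$
Consequently, uniformly in the present range of $\lambda$,
$$\log J(A)=\frac{md}2\log\frac{2\pi}\lambda-\frac m{2\sqrt\lambda}\big(\operatorname{tr}\sqrt A+o(1)\big).$$

The normalized eigenvectors of the line have entries of size at most $\sqrt{2/m}$. Under the Gaussian measure defining $J(A)$, each coordinate therefore has variance at most
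$$\frac2m\sum_{k<m}\frac1{\lambda\beta_k+c}\le\frac C{\sqrt\lambda}.\tag{13}$$
For large $C_4$, at least half of $J((1+\delta)A_{x_*})$ thus comes from $\{\max_i|x_i|\le r_0\}$. For $a\ne x_*$, it follows that
$$\Pi_\lambda\big(x_i\in B(a,r_0)\text{ for all }i\big)\le\frac{2J((1-\delta)A_a)}{J((1+\delta)A_{x_*})}\le e^{-cm/\Lambda^2}.$$
This proves the claim.

Lemma 3.4 now gives (12) on $[\lambda_0,\lambda_1]$. By Lemma 3.5, when $\lambda=\lambda_1$ all agents are within $C\Lambda^{-1/2}$ of $x_*$, with probability tending to one.

*Step 2: no later escape.* Translate so that $x_*=0$, and use the time $s$. Starting from zero when $\lambda=\lambda_1$, let
$$dY=-(\lambda\mathbf L+I)Y\,ds+\sqrt2\,dB ,$$
with the same noise as $X$. By (13) at $\lambda_1$, every coordinate of $Y$ has variance at most $C\Lambda^{-2}$. The coefficients and the remaining time are polynomially bounded. A union bound on a polynomially fine time grid therefore gives $\sup_s\max_i|Y_i|=O(\Lambda^{-1/2})$ over that time, with probability tending to one.

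The difference $E=X-Y$ solves
$$\dot E_i=-\lambda(\mathbf LE)_i-\nabla u(E_i+Y_i)+Y_i .$$
At a site where $|E_i|$ is largest, $\langle E_i,(\mathbf LE)_i\rangle\ge0$. While $\max_i|E_i|$ is below a small constant, its upper derivative is thus at most $-c\max_i|E_i|+C\max_i|Y_i|$. Hence it remains $O(\Lambda^{-1/2})$. ∎

The bias arises because a quadratic coupling weak enough to admit interfaces also admits many fluctuations within each mode. To separate these effects, take the Cauchy coupling $\rho(z)=\frac{d+1}2\log(1+|z|^2/\eta^2)$. Equation (2) becomes
$$dX^{(i)}_s=-\sum_{j:\,|j-i|=1}\frac{(d+1)(X_s^{(i)}-X_s^{(j)})}{\eta^2+|X_s^{(i)}-X_s^{(j)}|^2}\,ds-\nabla u_i(X_s^{(i)})\,ds+\sqrt2\,dB_s^{(i)}.\tag{14}$$

In place of Assumptions 1.2 and 1.3, suppose that some $x_*$ with $|x_*|\le K$ satisfies
$$\sum_{i\in I}\big(u_i(x)-u_i(x_*)\big)\ge-K\log m\qquad\text{for all intervals }I\text{ and all }x.\tag{15}$$
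This holds if all $u_i$ equal a fixed function, whatever its set of minimizers.

It also holds for well-specified likelihoods $u_i(x)=-\log p_i(y_i\mid x)$ with independent $y_i\sim p_i(\cdot\mid x_*)$. Indeed, each likelihood ratio has mean at most one. Apply Markov's inequality to every interval and every point of an $m^{-C}$-net of $B(0,C\sqrt{\log m})$. Outside an event of probability $1/m$, Assumption 1.1 extends the resulting bound to all $x$, with $K$ enlarged by an amount that may depend on $d$.

**Theorem 4.2.** Suppose that Assumption 1.1 and (15) hold. There are $p,p',m_0$, depending only on $K,\mu,d$, with the following property. If $m\ge m_0$, $\eta=(\epsilon/m)^p$ and $s\ge(m/\epsilon)^{p'}$, then the solution of (14) satisfies
$$\max_i{\rm TV}\big({\rm Law}(X_s^{(i)}),\pi\big)\le\epsilon,\qquad \mathbb P\Big(\max_{i,j}|X_s^{(i)}-X_s^{(j)}|>\epsilon/m\Big)\le\epsilon .$$

**Proof.** Here constants may depend on $d$. Normalize $u_i(x_*)=0$. Assumption 1.1 gives $|\nabla u_i(a)|\le m^C(1+|a|)$, and $u_i(a)\ge c|a|^2$ when $|a|^2\ge C\log m$. Together with (15), these imply
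$$\sum_{i\in I}u_i(a)\ge c|a|^2-C\Lambda\ \text{ for every nonempty interval }I,\qquad e^{-C\Lambda}\le\int e^{-U}\le e^{C\Lambda}.$$

Fix an agent $j$, and use $x_j$ and the $m-1$ increments as coordinates. Take as reference measure the product of $dx_j$ and the Cauchy probability laws proportional to $e^{-\rho}$. We compare the weights $e^{-U_v(x)}$ and $e^{-U(x_j)}$.

Call an edge *broken* if its increment has length greater than $\sqrt\eta$. This has reference probability at most $C\sqrt\eta$. The broken edges divide the line into intervals. If $a$ is the position of any agent in such an interval $I$, then
$$\Big|\sum_{i\in I}u_i(x_i)-\sum_{i\in I}u_i(a)\Big|\le m^C\sqrt\eta\,(1+|a|).\tag{16}$$

For large $p$, each interval therefore contributes a factor at most $e^{C\Lambda}$ to $e^{-U_v}$. The interval containing $j$ contributes at most $e^{C\Lambda-c|x_j|^2}$. So the integral of $e^{-U_v}$ over configurations with a broken edge is at most
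$$e^{C\Lambda}\big[(1+e^{C\Lambda}\sqrt\eta)^m-1\big]\le e^{C'\Lambda}\sqrt\eta .$$
The same bound holds for $e^{-U(x_j)}$. On the remaining configurations, (16) bounds the integral of the absolute difference of the two weights by $e^{C\Lambda}\sqrt\eta$.

After normalization, $\Pi$ is within $e^{C\Lambda}\sqrt\eta$ in total variation of the law under which $x_j\sim\pi$ and the increments are independent Cauchy vectors. The constant $C$ does not depend on $p$. For large $p$, both conclusions thus hold under $\Pi$ with error probability at most $\epsilon/2$.

Finally, $\rho(z)\le C(|z|^2+p\Lambda)$ and $\|\nabla^2\rho\|\le C\eta^{-2}$, so Theorem 3.3 applies. ∎

## 5 Conclusion

On a line, decentralized Langevin dynamics with a slowly diminishing step size samples symmetric multimodal posteriors in polynomial time, under Assumptions 1.1–1.3. Without symmetry it can settle on a mode of small posterior mass, even though the agents agree. The Cauchy coupling removes this bias under condition (15).

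The exponents have not been optimized, and $\tau$ must grow with $m$. In Theorem 3.6 the exponent depends only on $K$ and $\mu$, but the required network size grows with $d$, so these are not high-dimensional guarantees. We leave open whether Theorem 3.6 holds when the agents use all the links of a two-dimensional grid.
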